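\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumerate}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[round]{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Ind}{\mathbb{I}}
\newcommand{\mA}{\mathcal{A}}
\newcommand{\mC}{\mathcal{C}}
\newcommand{\mP}{\mathcal{P}}
\newcommand{\tmax}{\theta_{\max}}

\title{Learning the Pareto Front by Elimination:\\ A Short Proof and a Necessary Correction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit Pareto front identification (PFI) in a linear bandit with $K$ arms, dimension $d$ and $L$ objectives.
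The main result of Kim, Iyengar and Zeevi asserts that one algorithm has both a sample complexity governed by the $d$ smallest gaps and nearly optimal regret, with no dependence on $K$.
As stated, this is false: no algorithm satisfies either bound when $K$ is exponential in $d$.
We prove a corrected theorem for a simpler algorithm.
For polynomially many arms it gives their sample bound in full, without the initial exploration term.
In general it has one more term, proportional to $\min\{d,\log(K/d)\}$, which a lower bound matches.
The regret bound follows from the same argument, and each change to it is also shown to be necessary.
The proof consists of a determinant exchange, a sub-Gaussian tail bound and one induction.
\end{abstract}

\section{Introduction}
A trial that compares treatments on benefit and on harm rarely has a single winner.
It has a Pareto front: the treatments on which no alternative improves without losing something.
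The experimenter wants to find this set quickly, and to give inferior treatments to few patients along the way.

\citet{kim} study these two goals when mean rewards are linear in known contexts.
Their main result (Theorems 5.1 and 5.2 there, restated in \eqref{eq:kim-sample} and \eqref{eq:kim-regret} below) bounds the stopping time and the regret of one algorithm, \texttt{PFIwR}.
Its proof rests on an estimator that recycles old observations in order to keep learning about arms that are no longer played.

That result cannot be proved as printed, because it fails for every algorithm on some instances.
The part that is true needs no such estimator.
It suffices to estimate the arms that are still undetermined, and this can be done by playing only those arms.
An arm that is undetermined at accuracy $w$ has gap $O(w)$.
This one fact bounds both the dimension in which we must estimate and the regret of each pull.
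The contributions are the following.
\begin{enumerate}[(i)]
\item We give a short, self-contained proof of simultaneous sample complexity and regret bounds for all $K$, $d$ and $L$ (Theorems~\ref{thm:sample} and~\ref{thm:regret}).
The whole proof is in Appendices~\ref{app:design}--\ref{app:regret}.
\item We show that the new term in the sample complexity, and each change to the cumulative regret bound, is forced (Theorem~\ref{thm:lower} and Proposition~\ref{prop:L}).
We also refute the estimation bound on which the original proof depends (Proposition~\ref{prop:recycle}).
None of these negative results is used in (i).
\end{enumerate}

\begin{table}[t]
\caption{Gap-dependent analyses of PFI and the tools they require.}
\label{tab:related}
\centering\small
\begin{tabular}{lccp{6.6cm}}
\toprule
 & Linear? & Regret? & Main tools\\
\midrule
\citet{auer} & no & no & Empirical means, two-stage acceptance test\\
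\citet{kim} & yes & claimed & Recycled samples, doubly-robust estimation, resampling, matrix martingales\\
\citet{kone} & yes & no & Kiefer--Wolfowitz theorem, design rounding, deviation bounds for empirical gaps\\
This paper & yes & yes & Determinant exchange, pairwise comparisons\\
\bottomrule
\end{tabular}
\end{table}

\section{Related Work}
The gaps used here are those of \citet{auer}.
So is the principle that an optimal arm must stay active while it may be needed to reject another arm.
Our acceptance rule is their two-stage test, written symmetrically for a common confidence width.
Phased elimination with a fresh design in each phase is standard for one objective \citep[Chapter~22]{lattimore}; see \citet{soare} for its use in best arm identification and \citet{tao} for a bound involving only $d$ gaps.

Table~\ref{tab:related} lists the nearest analyses.
The closest, and the simplest earlier proof we know of a sample bound of this kind, is that of \citet{kone}.
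They obtain the sum over the $d$ smallest gaps with $\log K$ in every summand, and they do not treat regret.
We follow their outline: work in the span of the active arms, and keep the dominators of active arms active.
Three of their ingredients are removed.
The Kiefer--Wolfowitz theorem and the rounding procedure of \citet{allen} are replaced by one exchange inequality.
The deviation analysis of empirical gaps is not needed, because we only compare pairs of arms.
The exchange inequality is due to \citet{madan}, and our proof of it is the leverage-sum argument given by \citet[Lemma~8]{fampa}.
The Gaussian integration in our tail bound is also standard \citep{hsu}.

For one objective, $d^2/\epsilon^2$ samples are known to be necessary on the hypercube \citep{maiti}; see also \citet{shamir}.
This is already incompatible with a bound that is nearly linear in $d$ and free of $K$.
\citet{maiti} also obtain a factor $\log(K/d)$ in a worst-case upper bound.
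Our lower bound applies Assouad's method to several mutually incomparable cubes, so that it covers regret and intermediate values of $K$.

\section{Problem Formulation: Identifying the Pareto Front from Linear Feedback}
Write $[N]=\{1,\dots,N\}$.
There are $K\ge2$ arms, whose known contexts $x_1,\dots,x_K$ span $\R^d$ and have norm at most one.
Arm $k$ has mean $y_k\in\R^L$ with coordinates $y_k^{\ell}=x_k^\top\theta^{\ell}$, where the unknown parameters satisfy $\|\theta^\ell\|_2\le\tmax$.
Pulling $a_t$ in round $t$ reveals $y_{a_t}+\eta_t$.
Given the past and $a_t$, each coordinate of $\eta_t$ is centered and $\sigma$-sub-Gaussian; the coordinates may be dependent.
The positive constants $\tmax$ and $\sigma$ are known.

\begin{defn}[Pareto front]
Arm $j$ \emph{dominates} arm $k$ if $y_j\ge y_k$ coordinatewise and $y_j\ne y_k$.
The arms that no arm dominates are \emph{optimal}, and they form the Pareto front $\mP_\star$.
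\end{defn}

Domination is a strict partial order on a finite set, so every suboptimal arm is dominated by an optimal one.
With $z_+=\max\{z,0\}$, put
\[
D(k,j)=\min_{\ell\in[L]}(y_j^\ell-y_k^\ell),\qquad
M(k,j)=(-D(k,j))_+,\qquad
\Delta_k^\star=\max_{p\in\mP_\star}D(k,p)_+ .
\]
An optimal arm $p$ has $D(p,j)\le0$ for all $j$, and hence $\Delta_p^\star=0$.

\begin{defn}[Success and regret]
Fix $\epsilon>0$ and $\delta\in(0,1)$.
An algorithm \emph{succeeds} if it stops and returns a set $\mP$ with
\begin{equation}
\mP_\star\subseteq\mP\subseteq\{k:\Delta_k^\star\le\epsilon\}.
\label{eq:success}
\end{equation}
It is required to do so with probability at least $1-\delta$.
Its number of pulls is $\tau$ and its regret is $R=\sum_{t\le\tau}\Delta^\star_{a_t}$.
\end{defn}

We assume $\epsilon<2\tmax$, since otherwise $[K]$ is a valid answer.
The \emph{gap} of a suboptimal arm is $\Delta_k=\Delta_k^\star$.
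That of an optimal arm is $\Delta_k=\min\{\Delta_k^+,\Delta_k^-\}$, where
\[
\Delta_k^+=\min_{j\in\mP_\star\setminus\{k\}}\min\{M(k,j),M(j,k)\},\qquad
\Delta_k^-=\min_{j\notin\mP_\star}\{M(j,k)+\Delta_j^\star\},
\]
and an empty minimum is infinite.
Since $|y_k^\ell|\le\tmax$ and $K\ge2$, we have $\Delta_k^\star\le2\tmax$ and $\Delta_k\le4\tmax$.
Sort the gaps as $\Delta_{(1)}\le\dots\le\Delta_{(K)}$ and set
\[
\Delta_{(k),\epsilon}=\max\{\Delta_{(k)},\epsilon\},\qquad
\Delta_\epsilon^\star=\max\Big\{\min_{k\notin\mP_\star}\Delta_k^\star,\ \epsilon\Big\},\qquad
\kappa=\min\{d,\log(K/d)\}.
\]
When all arms are optimal, $R=0$ and $\Delta^\star_\epsilon$ is not needed.

In this notation, \citet[Theorems 5.1 and 5.2]{kim} assert that with probability $1-\delta$ their algorithm succeeds with
\begin{align}
\tau&=O\Big(d^3\log\frac d\delta+\sum_{k=1}^d\frac{(\tmax+\sigma)^2}{\Delta_{(k),\epsilon}^2}\log\frac{(\tmax+\sigma)dL}{\Delta_{(k),\epsilon}\delta}\Big),\label{eq:kim-sample}\\
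R&=\bar O\Big(\tmax d^3\log\frac{\tmax d\sigma}{\delta\Delta_{(1),\epsilon}}+\frac{\tmax d\sigma}{\Delta_\epsilon^\star}\log\frac{\tmax d\sigma}{\Delta_\epsilon^\star\delta}\Big).\label{eq:kim-regret}
\end{align}
Here $\bar O$ suppresses iterated logarithms, and we read each logarithm as being at least one.
They explicitly allow $K$ to be exponentially large.

\begin{thm}[A lower bound that grows with the number of arms]
\label{thm:lower}
Let $b,q\ge1$ be integers, $d=qb+1$, $K=q2^b$ and $L=2$.
Let $0<\epsilon\le\sigma b/23$ and $\tmax\ge66q\epsilon$.
For every algorithm there is an instance with Gaussian noise on which, with probability at least $1/8$, the algorithm either does not succeed or has both
\[
\tau>\frac{\sigma^2db}{2^{15}\epsilon^2}\qquad\text{and}\qquad R>\frac{\sigma^2db}{2^{11}\epsilon}.
\]
Moreover, $b\ge\kappa$.
\end{thm}

Take $q=1$, $\sigma=\tmax=1$, $\epsilon=d^{-2}$ and $\delta=1/20$, and let $d$ grow.
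Then \eqref{eq:kim-sample} and \eqref{eq:kim-regret} give $\tau=O(d^5\log d)$ and $R=\bar O(d^3\log d)$.
Theorem~\ref{thm:lower} requires orders $d^6$ and $d^4$.
Thus neither bound holds for any algorithm that succeeds with probability $1-\delta$.

The regret bound needs two smaller repairs.
Taking $q=b=\epsilon=1$, $\tmax=66$ and $\sigma\to\infty$ shows that it must be quadratic in $\sigma$, as it is in the last display of the original proof.
It must also depend on $L$.

\begin{prop}[Dependence on the number of objectives]
\label{prop:L}
Let $d=1$, $K=2$ and $\tmax\ge2\epsilon$.
If an algorithm succeeds with probability at least $1-\delta$ on every instance, then on some instance $R>\sigma^2\log L/(16\epsilon)$ with probability at least $1-2\delta-L^{-1/4}$.
\end{prop}

\section{Estimating Rewards with Undetermined Arms}
\textbf{Overview.}
Section~\ref{sec:recycle} explains why we do not try to estimate every arm.
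Section~\ref{sec:design} chooses pulls inside a given set $\mA$ of arms, and Section~\ref{sec:ls} shows that least squares is then accurate on all of $\mA$.

\subsection{Limits of Recycling Samples}
\label{sec:recycle}
\citet[Theorem 4.2]{kim} bound the error on every arm by $O(\sqrt{\log t/t})$, other parameters being fixed, whichever arms are played outside $O(\log t)$ exploration rounds.\footnote{We use $F_t=t\sum_kx_kx_k^\top+I_d$, as in their proof and in their discussion of the theorem. The factor $t$ is missing from the displayed statement.}
Playing arm 1 in all those other rounds gives a contradiction with the next statement.

\begin{prop}[Rarely played arms]
\label{prop:recycle}
Let $x_1,x_2$ be the standard basis of $\R^2$, with $L=1$ and standard Gaussian noise.
Suppose that arm 2 is always pulled $O(\log t)$ times in the first $t$ rounds.
Then no estimator of $y_2$ has error $O(\sqrt{\log t/t})$ with probability at least $3/4$, uniformly over $\|\theta\|_2\le1$.
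\end{prop}

One faulty step is in their Appendix B.6.
It treats the weights $1-\Ind(\tilde a_s=i)/\tilde\pi_i$ as centered, although resampling has forced the pseudo-action $\tilde a_s$ to equal $d+1$.

\subsection{Exploration with a Maximum-Determinant Design}
\label{sec:design}
Fix a nonempty $\mA\subseteq[K]$ and an integer $s\ge1$.
Let $h$ be the dimension of the span of $\{x_k:k\in\mA\}$, and identify that span isometrically with $\R^h$.
If $h=0$, all means in $\mA$ are zero; we make no pulls and set $\widehat y_k=0$.
Otherwise put $n=(s+1)h$ and choose $k_1,\dots,k_n\in\mA$, with repetitions allowed, to maximize the determinant of
$V=\sum_{i=1}^nx_{k_i}x_{k_i}^\top$.

\begin{lem}[Exchange inequality]
\label{lem:design}
The matrix $V$ is invertible, and $x_k^\top V^{-1}x_k\le1/s$ for every $k\in\mA$.
\end{lem}

The proof changes only one $k_i$, so any nonsingular design that no single exchange improves works equally well.

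\subsection{Least-Squares Estimation}
\label{sec:ls}
Pull $k_1,\dots,k_n$, observe $Y_1,\dots,Y_n\in\R^L$, and set
\begin{equation}
\widehat y_k=\sum_{i=1}^n(x_k^\top V^{-1}x_{k_i})\,Y_i,\qquad k\in\mA.
\label{eq:ls}
\end{equation}

\begin{lem}[Estimation error on the active arms]
\label{lem:error}
For every $w>0$, conditionally on the history before these pulls,
\[
\Prob\Big(\max_{k\in\mA}\|\widehat y_k-y_k\|_\infty>w\Big)\le2L\min\{|\mA|,e^d\}\exp\Big(-\frac{sw^2}{4\sigma^2}\Big).
\]
\end{lem}

\section{Algorithm for Identifying the Pareto Front with Low Regret}

\subsection{The Elimination Algorithm}
Algorithm~\ref{alg:main} keeps a set $\mA_r$ of active arms and a set $\mP_r$ of accepted arms.
Phase $r$ works at accuracy $\epsilon_r=2^{1-r}\tmax$.
It rejects the arms that are certainly dominated, links two survivors if one might dominate the other, and accepts the survivors that have no link.

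\begin{algorithm}[ht]
\caption{Pareto front identification by elimination}
\label{alg:main}
\begin{algorithmic}[1]
\State Set $r=0$, $\mA_0=[K]$ and $\mP_0=\emptyset$.
\While{$\mA_r\ne\emptyset$ and $\epsilon_r>\epsilon$}
\State Set $r\gets r+1$, $\lambda_r=\log\big(4r^2L\min\{|\mA_{r-1}|,e^d\}/\delta\big)$ and $s_r=\lceil64\sigma^2\lambda_r/\epsilon_r^2\rceil$.
\State Compute \eqref{eq:ls} from fresh pulls, with $\mA=\mA_{r-1}$ and $s=s_r$. Put $\widehat D(k,j)=\min_\ell(\widehat y_j^\ell-\widehat y_k^\ell)$.
\State Let $\mC_r=\{k\in\mA_{r-1}:\widehat D(k,j)\le\epsilon_r/2\text{ for all }j\in\mA_{r-1}\}$.
\State Link distinct $k,j\in\mC_r$ if $\max\{\widehat D(k,j),\widehat D(j,k)\}\ge-\epsilon_r/2$.
\State Let $\mA_r$ be the arms of $\mC_r$ that have a link, and $\mP_r=\mP_{r-1}\cup(\mC_r\setminus\mA_r)$.
\EndWhile
\State \textbf{Output} $\mP_r\cup\mA_r$.
\end{algorithmic}
\end{algorithm}

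\subsection{Sample Complexity and Regret Analysis}
For $0<\Delta\le4\tmax$, define
\[
\Lambda(\Delta)=\log\Big(\frac{4dL}{\delta}\log_2^2\frac{8\tmax}{\Delta}\Big)=O\Big(\log\frac{8\tmax dL}{\Delta\delta}\Big).
\]
The next two theorems hold on one event of probability at least $1-\delta$, and their implied constants are absolute.

\begin{thm}[Sample complexity]
\label{thm:sample}
Algorithm~\ref{alg:main} succeeds, and
\[
\tau=O\bigg(\sum_{k=1}^d\frac{\tmax^2+\sigma^2\Lambda(\Delta_{(k),\epsilon})}{\Delta_{(k),\epsilon}^2}+\frac{\sigma^2d\kappa}{\Delta_{(d+1),\epsilon}^2}\bigg),
\]
where the last term is omitted if $K=d$.
\end{thm}

The last term is at most $\sigma^2\kappa\sum_{k\le d}\Delta_{(k),\epsilon}^{-2}$.
The sum therefore absorbs it whenever $\kappa=O(\Lambda(\Delta_{(d),\epsilon}))$, for example when $K$ is polynomial in $dL/\delta$.
In that case we obtain \eqref{eq:kim-sample} in full, without its $d^3$ term.
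In general the last term is at most $\sigma^2d\kappa/\epsilon^2$, which Theorem~\ref{thm:lower} matches up to a constant.

\begin{thm}[Pareto regret]
\label{thm:regret}
The regret of Algorithm~\ref{alg:main} satisfies
\[
R\le8d\tmax+\frac{512\,\sigma^2d\,(\Lambda(\Delta_\epsilon^\star)+\kappa)}{\Delta_\epsilon^\star},
\]
and in every round $t\le\tau$,
\[
\Delta_{a_t}^\star\le\max\bigg\{4\tmax2^{-t/(4d)},\ 27\sigma\sqrt{\frac{d\,(\kappa+\log(4t^2dL/\delta))}{t}}\bigg\}.
\]
\end{thm}

The first bound can exceed \eqref{eq:kim-regret} through $\kappa$, through $\sigma^2$ in place of $\tmax\sigma$, and through $\log L$.
We have seen that each is unavoidable.
Its exploration term is of order $d\tmax$ and does not involve $\Delta_{(1),\epsilon}$.
For polynomially many arms, the second bound is the per-round rate $\tilde O(\sqrt{d/t})$ announced by \citet{kim}.

\begin{thebibliography}{99}
\bibitem[Allen-Zhu et~al.(2017)]{allen}
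Z.~Allen-Zhu, Y.~Li, A.~Singh and Y.~Wang. Near-optimal design of experiments via regret minimization. \emph{ICML}, 2017.
\bibitem[Auer et~al.(2016)]{auer}
P.~Auer, C.-K.~Chiang, R.~Ortner and M.~Drugan. Pareto front identification from stochastic bandit feedback. \emph{AISTATS}, 2016.
\bibitem[Fampa and Lee(2026)]{fampa}
M.~Fampa and J.~Lee. Row-sparse ah-symmetric reflexive generalized inverses with a few extra rows: local search with approximation guarantees. arXiv:2611.09719, 2026.
\bibitem[Hsu et~al.(2012)]{hsu}
D.~Hsu, S.~Kakade and T.~Zhang. A tail inequality for quadratic forms of subgaussian random vectors. \emph{Electronic Communications in Probability}, 17, 2012.
\bibitem[Kim et~al.(2023)]{kim}
W.~Kim, G.~Iyengar and A.~Zeevi. Learning the Pareto front using bootstrapped observation samples. arXiv:2306.00096, first posted 2023. Numbering refers to the preprint version with this title.
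\bibitem[Kone et~al.(2025)]{kone}
C.~Kone, E.~Kaufmann and L.~Richert. Bandit Pareto set identification in a multi-output linear model. \emph{AISTATS}, 2025. arXiv:2507.04255.
\bibitem[Lattimore and Szepesv\'ari(2020)]{lattimore}
T.~Lattimore and C.~Szepesv\'ari. \emph{Bandit Algorithms}. Cambridge University Press, 2020.
\bibitem[Madan et~al.(2019)]{madan}
V.~Madan, M.~Singh, U.~Tantipongpipat and W.~Xie. Combinatorial algorithms for optimal design. \emph{COLT}, PMLR 99:2210--2258, 2019.
\bibitem[Maiti et~al.(2026)]{maiti}
A.~Maiti, Y.~Xu and K.~Jamieson. On the power of adaptivity for $\varepsilon$-best arm identification in linear bandits. arXiv:2605.15663, 2026.
\bibitem[Shamir(2015)]{shamir}
O.~Shamir. On the complexity of bandit linear optimization. \emph{COLT}, 2015.
\bibitem[Soare et~al.(2014)]{soare}
M.~Soare, A.~Lazaric and R.~Munos. Best-arm identification in linear bandits. \emph{NeurIPS}, 2014.
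\bibitem[Tao et~al.(2018)]{tao}
C.~Tao, S.~Blanco and Y.~Zhou. Best arm identification in linear bandits with linear dimension dependency. \emph{ICML}, 2018.
\end{thebibliography}

\appendix
\section{Missing Proofs}
The first two subsections prove the negative results.
They use the chain rule for relative entropy and Pinsker's inequality, $\mathrm{TV}\le\sqrt{\mathrm{KL}/2}$.
The proof of the upper bounds starts in Appendix~\ref{app:design} and is independent of them.

\subsection{Proof of Theorem~\ref{thm:lower}}
\textbf{Step 1. The instances.}
The arms are the pairs $(i,u)$ with \emph{block} $i\in[q]$ and $u\in\{\pm1\}^b$.
For $v=(v_1,\dots,v_q)\in\{\pm1\}^{qb}$, define the contexts and the two parameters by
\[
x_{i,u}=\frac12\Big(\frac{e_i\otimes u}{\sqrt b},\ \frac iq\Big),\qquad
\theta^{\pm}=\Big(\frac{16\epsilon v}{\sqrt b},\ \pm64q\epsilon\Big).
\]
The contexts have norm at most one, the vectors $x_{i,u}\pm x_{i,-u}$ span $\R^d$, and $\|\theta^\pm\|_2\le66q\epsilon$.
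The noise is i.i.d.\ $\mathcal N(0,\sigma^2I_2)$.
With $H$ the Hamming distance, the two means of arm $(i,u)$ are
\[
8\epsilon-16\epsilon H(u,v_i)/b\ \pm\ 32i\epsilon .
\]
Arms in different blocks are therefore incomparable.
Hence $\mP_\star=\{(i,v_i):i\in[q]\}$ and $\Delta^\star_{(i,u)}=16\epsilon H(u,v_i)/b\le16\epsilon$.

\textbf{Step 2. Guessing the signs.}
Let $N=\lfloor\sigma^2b^2/(512\epsilon^2)\rfloor\ge1$.
Draw $v$ and $U\in[N]$ uniformly and independently, and run the algorithm.
If it pulls block $i$ at least $N$ times, let $(i,\widehat v_i)$ be the $U$-th of these pulls.
Otherwise let $(i,\widehat v_i)$ be the lexicographically first arm of block $i$ in the output, or a fixed arm of that block if there is no such arm or no output.

Generate a separate noise sequence for each block in advance.
Fix one sign of $v_i$, and condition on all other signs of $v$, on $U$, on the algorithm's random seed and on the noise of the other blocks.
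Then $\widehat v_i$ is a function of at most $N$ adaptively collected observations from block $i$.
Flipping the fixed sign moves both means of each arm of that block by $16\epsilon/b$.
So the two laws of these observations have relative entropy at most $N(16\epsilon/b)^2/\sigma^2\le1/2$, and total variation distance at most $1/2$.
Each sign is thus guessed wrongly with probability at least $1/4$.
It follows that $G=\sum_i\Delta^\star_{(i,\widehat v_i)}$ has $\E G\ge4q\epsilon$.

\textbf{Step 3. Low regret gives good guesses.}
Let $S$ be the event that the algorithm succeeds with $R\le qN\epsilon$.
Fix a run in $S$ and average $G$ over $U$.
By \eqref{eq:success}, a block with fewer than $N$ pulls contributes at most $\epsilon$.
The other blocks together contribute at most $R/N\le q\epsilon$.
Since always $G\le16q\epsilon$,
\[
4q\epsilon\le\E G\le2q\epsilon+16q\epsilon\,\Prob(S^c).
\]
Hence $\Prob(S^c\mid v)\ge1/8$ for some $v$.
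A successful run outside $S$ has $R>qN\epsilon$ and $\tau\ge R/(16\epsilon)$.
The stated bounds follow from $N\ge\sigma^2b^2/(1024\epsilon^2)$ and $qb\ge d/2$.
Finally, $K/d\le2^b$ gives $\kappa\le b$. \qed

\subsection{Proofs of Propositions~\ref{prop:L} and~\ref{prop:recycle}}
\begin{proof}[Proof of Proposition~\ref{prop:L}]
Take $x_1=1$, $x_2=0$ and noise $\mathcal N(0,\sigma^2I_L)$, so that only arm 1 is informative.
In instance $0$ every coordinate of $y_1$ is $-2\epsilon$, and arm 1 must be omitted from the output.
In instance $\ell\in[L]$ coordinate $\ell$ is changed to $2\epsilon$, and arm 1 must be included.

Consider the first $n=\lfloor\sigma^2\log L/(32\epsilon^2)\rfloor$ samples of arm 1, drawn in advance.
Under instance $0$, the $L$ likelihood ratios are independent, with mean one and second moment $e^{16n\epsilon^2/\sigma^2}\le\sqrt L$.
Their average has variance at most $L^{-1/2}$.
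So these samples distinguish instance $0$ from the uniform mixture of the others by at most $L^{-1/4}$ in total variation.
Omitting arm 1 after pulling it at most $n$ times has probability at most $\delta$ under the mixture, and hence at most $\delta+L^{-1/4}$ under instance $0$.
On instance $0$, therefore, $R\ge2\epsilon(n+1)$ with probability at least $1-2\delta-L^{-1/4}$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:recycle}]
Compare $\theta=(1/2,0)$ with $\theta'=(1/2,t^{-1/4})$.
The laws of the first $t$ rounds have relative entropy $O(t^{-1/2}\log t)$, so their total variation distance tends to zero.
For large $t$, the supposed estimate would exceed $t^{-1/4}/2$ with probability at most $1/4$ under $\theta$ and at least $3/4$ under $\theta'$.
This is a contradiction.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:design}}
\label{app:design}
Some choice of $n$ contexts contains a basis, so $\det V>0$.
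Add $x_k$ to the design and put $W=V+x_kx_k^\top$.
Over the $n+1$ vectors $z$ of the enlarged design, the numbers $z^\top W^{-1}z$ sum to $\operatorname{tr}(W^{-1}W)=h$.
One of them is therefore at most $h/(n+1)\le1/(s+1)$.
Deleting that $z$ leaves a design of size $n$.
By maximality and the identity $\det(B\pm zz^\top)=(1\pm z^\top B^{-1}z)\det B$,
\[
\det V\ge\det(W-zz^\top)\ge\frac{s}{s+1}\det W=\frac{s}{s+1}\,(1+x_k^\top V^{-1}x_k)\det V .
\]
This rearranges to the claim. \qed

\subsection{Proof of Lemma~\ref{lem:error}}
Assume $h\ge1$, fix $\ell$, and let $Z=V^{-1/2}\sum_ix_{k_i}\eta_i^\ell$.
Conditioning on one pull at a time gives $\E e^{u^\top Z}\le e^{\sigma^2\|u\|^2/2}$ for all $u\in\R^h$.
Also $\widehat y_k^\ell-y_k^\ell=(V^{-1/2}x_k)^\top Z$, where $\|V^{-1/2}x_k\|^2\le1/s$ by Lemma~\ref{lem:design}.
By the Chernoff bound, some arm has error above $w$ in coordinate $\ell$ with probability at most $2|\mA|e^{-sw^2/(2\sigma^2)}$.

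The same event forces $\|Z\|^2>sw^2$.
For an independent $g\sim\mathcal N(0,I_h)$,
\[
\E e^{\|Z\|^2/(4\sigma^2)}=\E e^{g^\top Z/(\sqrt2\sigma)}\le\E e^{\|g\|^2/4}=2^{h/2}\le e^d .
\]
By Markov's inequality, its probability is thus also at most $e^de^{-sw^2/(4\sigma^2)}$.
Take the smaller bound and sum over $\ell$. \qed

\subsection{The Elimination Invariant}
By Lemma~\ref{lem:error} and the choice of $s_r$, phase $r$ produces an error above $\epsilon_r/4$ with probability at most $\delta/(2r^2)$.
So, with probability at least $1-\delta$, every executed phase satisfies
\begin{equation}
|\widehat D(k,j)-D(k,j)|\le\epsilon_r/2\qquad\text{for all }k,j\in\mA_{r-1}.
\label{eq:good}
\end{equation}
We work on this event from now on; the rest of the proof is deterministic.

\begin{lem}[Elimination invariant]
\label{lem:invariant}
For $r=0$ and after each phase $r$:
\begin{enumerate}[(a)]
\item $\mP_r\subseteq\mP_\star\subseteq\mP_r\cup\mA_r$;
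\item no arm of $\mP_r$ dominates an arm of $\mA_r$;
\item every $k\in\mA_r$ has $\Delta_k^\star\le\epsilon_r$ and $\Delta_k\le2\epsilon_r$.
\end{enumerate}
\end{lem}

\begin{proof}
The case $r=0$ holds because $\epsilon_0=2\tmax$. Assume the claims for $r-1$.
An optimal $p\in\mA_{r-1}$ has $D(p,j)\le0$ for all $j$, so $p\in\mC_r$ by \eqref{eq:good}.
We also have:
\begin{equation}
\text{if $p\in\mP_\star$ dominates $k\in\mC_r$, then $p\in\mC_r$ and $p$ is linked to $k$.}
\label{eq:link}
\end{equation}
Indeed, $p\in\mA_{r-1}$ by (a) and (b) for $r-1$, and $D(k,p)\ge0$ gives the link.
By \eqref{eq:link}, an arm of $\mC_r$ without links is optimal and dominates no arm of $\mC_r$.
This proves (a) and (b).

Let $k\in\mC_r$ have $\Delta_k^\star=D(k,p)>0$ with $p\in\mP_\star$.
Then $p$ dominates $k$, so $p\in\mC_r$ and $\Delta_k^\star\le\widehat D(k,p)+\epsilon_r/2\le\epsilon_r$.
Thus $\Delta_k^\star\le\epsilon_r$ throughout $\mC_r$.

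It remains to bound $\Delta_k$ for an optimal $k\in\mA_r$.
Such an arm is linked to some $j\in\mC_r$, and \eqref{eq:good} gives $\min\{M(k,j),M(j,k)\}\le\epsilon_r$.
\begin{itemize}
\item If $j$ is optimal, then $\Delta_k^+\le\epsilon_r$.
\item If $j$ is suboptimal and $M(j,k)\le\epsilon_r$, then $\Delta_k^-\le M(j,k)+\Delta_j^\star\le2\epsilon_r$.
\item Otherwise, take $p\in\mP_\star$ dominating $j$. Since $M(j,p)=0<M(j,k)$, we have $p\ne k$. Hence $\Delta_k^+\le M(k,p)\le M(k,j)\le\epsilon_r$. \qedhere
\end{itemize}
\end{proof}

\subsection{Proof of Theorem~\ref{thm:sample}}
The algorithm stops with $\mA_r=\emptyset$ or $\epsilon_r\le\epsilon$, so parts (a) and (c) of Lemma~\ref{lem:invariant} give \eqref{eq:success}.

The span of $\mA_{r-1}$ has dimension at most $\min\{d,|\mA_{r-1}|\}$, and $\min\{K,e^d\}\le de^\kappa$.
So the number $n_r$ of pulls in phase $r$ satisfies
\begin{equation}
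n_r\le\min\{d,|\mA_{r-1}|\}\Big(2+\frac{64\sigma^2\lambda_r}{\epsilon_r^2}\Big),\qquad
\lambda_r\le\log\frac{4r^2dL}{\delta}+\kappa\,\Ind(|\mA_{r-1}|>d).
\label{eq:length}
\end{equation}
If phase $r$ is executed, then $\epsilon<2\epsilon_r$, and every arm of $\mA_{r-1}$ has gap at most $4\epsilon_r$ by (c).
Thus $|\mA_{r-1}|\ge k$ implies $\Delta_{(k),\epsilon}\le4\epsilon_r$.
Also, since $r=\log_2(2\tmax/\epsilon_r)$,
\begin{equation}
\Delta\le4\epsilon_r\quad\Longrightarrow\quad\log(4r^2dL/\delta)\le\Lambda(\Delta).
\label{eq:log}
\end{equation}
Write $\min\{d,|\mA_{r-1}|\}=\sum_{k\le d}\Ind(|\mA_{r-1}|\ge k)$ and use $\epsilon_r\le\tmax$ in \eqref{eq:length}. This gives
\[
n_r\le\sum_{k=1}^d\Ind(\Delta_{(k),\epsilon}\le4\epsilon_r)\,\frac{2\tmax^2+64\sigma^2\Lambda(\Delta_{(k),\epsilon})}{\epsilon_r^2}
+\Ind(\Delta_{(d+1),\epsilon}\le4\epsilon_r)\,\frac{64\sigma^2d\kappa}{\epsilon_r^2},
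\]
with no last term if $K=d$.
Now sum over $r$, using the geometric series bound $\sum_{r:\,\Delta\le4\epsilon_r}\epsilon_r^{-2}\le64/(3\Delta^2)$. \qed

\subsection{Proof of Theorem~\ref{thm:regret}}
\label{app:regret}
Phase $r$ pulls only arms of $\mA_{r-1}$, so by (c) each pull costs at most $2\epsilon_r$.
If the phase has positive regret, then $\mA_{r-1}$ contains a suboptimal arm.
Together with $\epsilon<2\epsilon_r$, this gives $\Delta_\epsilon^\star\le2\epsilon_r$.
By \eqref{eq:length} and \eqref{eq:log},
\[
R\le\sum_{r\ge1:\,\Delta_\epsilon^\star\le2\epsilon_r}\Big(4d\epsilon_r+\frac{128\sigma^2d(\Lambda(\Delta_\epsilon^\star)+\kappa)}{\epsilon_r}\Big)
\le8d\tmax+\frac{512\sigma^2d(\Lambda(\Delta_\epsilon^\star)+\kappa)}{\Delta_\epsilon^\star}.
\]

Now let round $t$ belong to phase $r$, and put $\lambda=\kappa+\log(4t^2dL/\delta)$.
The active sets are nested, so each earlier phase made at least one pull, and $r\le t$.
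Summing \eqref{eq:length} over the first $r$ phases gives $t\le2dr+86\sigma^2d\lambda/\epsilon_r^2$.
Hence $r\ge t/(4d)$ or $\epsilon_r^2\le172\sigma^2d\lambda/t$.
In either case the second claim follows from $\Delta^\star_{a_t}\le2\epsilon_r=4\tmax2^{-r}$. \qed

\section{Limitations}
\begin{itemize}
\item The upper bounds concern Algorithm~\ref{alg:main}. We prove no guarantee for \texttt{PFIwR} itself, even for small $K$. We neither use nor reprove the lower bounds of \citet{kim}.
\item Theorem~\ref{thm:lower} is a worst-case statement. Particular large sets of contexts may allow a factor smaller than $\kappa$.
\item The algorithm compares all pairs of active arms, so its running time is not polynomial in $d$ when $K$ is exponential.
\end{itemize}

\end{document}
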